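\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\Lat}{\mathcal L}
\newcommand{\Reg}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Exponential Regret Bound\\ for Deterministic Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of de Freitas, Smola and Zoghi on Gaussian process (GP) bandits with exact observations: with high probability, their branch and bound algorithm has regret $\mathcal O\big(e^{-\tau t/(\ln t)^{d/4}}\big)$ at its $t$-th observation in dimension $d$. The original argument passes through Hilbert space interpolation, treats a global and a local phase separately, and compares a recursion with a differential equation. Ours consists of a Taylor expansion, a union bound and a geometric sum, together with a brief convexity argument when the maximum lies on the boundary. The resulting bound holds from the first observation on, and its dependence on the sampling lattice is explicit.
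\end{abstract}

\section{Introduction}

Consider a continuous function $f$ on a compact set $\D\subseteq\R^d$, with a unique maximizer $x_M$. We may evaluate $f$ exactly at points $x_1,x_2,\dots$ of our choice, and we want the regret
\[ r(x_t)=f(x_M)-f(x_t) \]
to become small after few evaluations. Tuning a slow deterministic program is a typical example.

A GP prior on $f$ supplies an upper and a lower confidence bound at each point. A point can be ruled out once its upper bound falls below the lower bound of another point. \citet{dFSZa} alternate this elimination with a refinement of the sampling grid, and their Theorem~5 states that the regret is then $\mathcal O\big(e^{-\tau t/(\ln t)^{d/4}}\big)$. They explain the rate by a match of scales. On a grid of mesh $\delta$ the posterior standard deviation is of order $\delta^2$. Since $f$ falls off quadratically, the surviving region has radius roughly $\delta$, so refining it is cheap.

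We keep this insight and the algorithm, and remove the three main pieces of machinery from the proof.
\begin{itemize}
\item The original variance bound rests on three lemmas about reproducing kernel Hilbert spaces and interpolation. We compare the posterior mean with linear interpolation and expand the kernel once.
\item The original proof waits for the search to enter a small ball around $x_M$ and then starts a second analysis. We use a single inequality, valid in every round.
\item The confidence width depends on the number of samples, and conversely. The original proof treats this as a nonlinear recursion and passes to a differential equation. We fix $t$, bound all earlier confidence factors by the one at time $t$, and add up the samples.
\end{itemize}
We also settle two points that the original proof passes over. It establishes confidence bounds on a finite lattice but uses them off the lattice, in particular at $x_M$. Our argument needs them at only finitely many points, because it never has to show that $x_M$ survives. It also infers quadratic decay at a boundary maximum from smoothness, which fails for $f(u,v)=v-u^4$ on $[-1,1]\times[-1,0]$. We show that such behaviour has probability zero.

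The closest work is \citet{dFSZa} and its conference version \citep{dFSZb}, which follows the same argument; we know of no different proof of the theorem. Later analyses of exact observations under a GP prior concern other, tree-based algorithms \citep{Wang14,Kawaguchi15,Shekhar18,TranThe21}. Our tools have precedents. Bounding the posterior variance by inserting weights that reproduce polynomials is the method of \citet{Wu93}. The union bound over a fixed net and some data-dependent points follows \citet{Srinivas10}, and counting samples scale by scale is as in \citet{Munos11}. Convexity of the maximum along one Gaussian coordinate was used by \citet{Kim90} to prove uniqueness of the maximizer, and \citet{Ota26} uses its second-order form, which is the one we need, to bound sets of near-maximizers. We do not invoke a result from any of these papers.

\section{Gaussian process bandits}

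\subsection{Gaussian processes}

Throughout, $\kappa(x,x')=k(x-x')$ is a stationary, four times differentiable kernel on $\R^d$, and $f\sim\operatorname{GP}(0,\kappa)$ is continuous on $\D$. Given the values $\mathbf f$ of $f$ at distinct points $x_1,\dots,x_T$, the variable $f(x)$ is normal with mean and variance
\[ \mu_T(x)=\mathbf k^\top\mathbf K^{-1}\mathbf f,\qquad
\sigma_T^2(x)=k(0)-\mathbf k^\top\mathbf K^{-1}\mathbf k, \]
where $\mathbf K=[\kappa(x_i,x_j)]_{i,j}$ and $\mathbf k=[\kappa(x,x_i)]_i$. As in \citet{dFSZa}, these formulas presuppose that Gram matrices at distinct points are invertible. Completing the square shows that, for fixed locations,
\begin{equation}\label{eq:best}
\sigma_T^2(x)=\min_{w\in\R^T}\mathbb E\Big(f(x)-\sum_{i=1}^T w_if(x_i)\Big)^2 .
\end{equation}

\subsection{Surrogates for optimization}

Samples are taken from a finite set $\Lat\subseteq\D$, called the lattice. For a failure probability $\alpha\in(0,1)$, the upper and lower confidence bounds after $T$ samples are
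\[ \mu_T\pm\sqrt{\beta_T}\,\sigma_T,\qquad\text{where }\ \beta_T=2\ln\frac{|\Lat|T^2}{\alpha}. \]

\subsection{The algorithm}

The Branch and Bound algorithm starts from $\Reg_0=\D$ and $T_0=0$. Round $\ell=1,2,\dots$ works at scale $\delta_\ell=2^{-\ell}$ and has two steps.
\begin{description}
\item[Sample.] Evaluate $f$ at one or more new points of $\Lat$, so that each point of $\Reg_{\ell-1}$ lies in a simplex of diameter at most $\delta_\ell$ whose $d+1$ vertices have been sampled. Let $T_\ell$ be the total number of samples, and let $\UCB_\ell$ and $\LCB_\ell$ be the resulting confidence bounds.
\item[Shrink.] Let $y_\ell$ maximize $\LCB_\ell$ over $\Reg_{\ell-1}$, and let $a_\ell,b_\ell$ be a farthest pair of points of
\[ \widetilde\Reg_\ell=\{x\in\Reg_{\ell-1}:\UCB_\ell(x)\ge\LCB_\ell(y_\ell)\}. \]
Let $\Reg_\ell$ consist of the points of $\D$ at distance at most $\|a_\ell-b_\ell\|$ from $(a_\ell+b_\ell)/2$.
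\end{description}
The run ends when $\Reg_\ell$ misses $\Lat$ or the next sampling step cannot be carried out. All choices are measurable functions of the observations so far. Note that $\widetilde\Reg_\ell\subseteq\Reg_\ell$ by the triangle inequality, and that $\ell+1\le T_\ell\le|\Lat|$. We define $\widetilde\Reg_\ell$ with $\ge$, as in Step L$_1$ of the original proof; the strict inequality printed in the original pseudocode would discard $x_M$ as soon as it was sampled.

The sampling step leaves some freedom, and any rate depends on how economically it is carried out. We record this in a constant $K$ such that, in every round, the new points lie within $K\delta_\ell$ of $\Reg_{\ell-1}$ and
\begin{equation}\label{eq:K}
T_\ell-T_{\ell-1}\le K\Big(1+\frac{\diam\Reg_{\ell-1}}{\delta_\ell}\Big)^d,
\qquad \delta_\ell^{-d}\le K|\Lat| .
\end{equation}
The first inequality is the covering number count used in the original proof. The second says that the algorithm does not work below the resolution of its lattice.

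Such a $K$ always exists, because $\ell\le T_\ell\le|\Lat|$, so \eqref{eq:K} is not an extra hypothesis. For dyadic grids, $K$ does not grow as the lattice is refined. For example, let $\D$ be a cube of diameter $1$ and $\Lat$ its dyadic grid of depth $n$. In round $\ell\le n$, sample the corners of the dyadic cubes of depth $\ell$ that meet $\Reg_{\ell-1}$. Then $K=(3\sqrt d)^d$ works for every $n$.

\section{Analysis}

\subsection{Approximation results}

We need one estimate for the posterior and one for the objective function. All proofs are in Section~\ref{sec:proofs}.

\begin{proposition}[Variance bound]\label{prop:var}
There is a constant $Q$, depending only on $\kappa$, such that $\sigma_T(x)\le Q\delta^2$ whenever $x$ lies in a simplex of diameter at most $\delta\le1$ whose vertices have been sampled.
\end{proposition}

Call $f$ \emph{regular} if it has a unique maximizer $x_M$ on $\D$ and one of the following holds:
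\begin{itemize}
\item[$(\dagger)$] $x_M$ is an interior point, and $c_2\|x-x_M\|^2\le r(x)\le c_1\|x-x_M\|^2$ near $x_M$, for some $c_1,c_2>0$;
\item[$(\ddagger)$] $x_M\in\partial\D$, and both $f$ and the hypersurface $\partial\D$ are twice differentiable at $x_M$.
\end{itemize}
These are the conditions of \citet{dFSZa}, except that we do not require $\nabla f(x_M)\neq0$ in $(\ddagger)$.

\begin{lemma}[Growth of the regret]\label{lem:shape}
Almost surely, if $f$ is regular, there is a constant $C=C(f,\D)$ such that
\begin{align}
C^{-1}\|x-x_M\|^2\le r(x)&\le C\|x-x_M\| &&\text{on }\D, \label{eq:growth}\\
r(x)&\le C\|x-x_M\|^2 &&\text{on $\D$ in case $(\dagger)$, and on $\partial\D$ in case $(\ddagger)$.} \label{eq:flat}
\end{align}
\end{lemma}

\subsection{Finiteness of regret}

The idea of the proof is that each shrinking step is decided by just three points, $y_\ell$, $a_\ell$ and $b_\ell$. A good point can be eliminated only by a better one, namely $y_\ell$, which then takes its place. The presence of a good point forces $a_\ell$ and $b_\ell$ to be nearly optimal, and hence the whole next region lies close to $x_M$.

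\begin{theorem}\label{thm:main}
With probability at least $1-\alpha$, the following holds. If $f$ is regular, then every point $x_t$ sampled by the Branch and Bound algorithm satisfies
\begin{equation}\label{eq:main}
r(x_t)<A\exp\Big(-\frac{\tau_0\,t}{\beta_t^{d/4}}\Big),
\end{equation}
where $A,\tau_0>0$ depend only on $f$, $\kappa$, $\D$ and $K$. In particular,
\begin{equation}\label{eq:orig}
r(x_t)<A\exp\Big(-\frac{\tau\,t}{(\ln t)^{d/4}}\Big)
\end{equation}
holds for all $t\ge2$ with $\tau=\tau_0\big(4+2\log_2(|\Lat|/\alpha)\big)^{-d/4}$, and for all $t\ge\sqrt{|\Lat|/\alpha}$ with $\tau=8^{-d/4}\tau_0$.
\end{theorem}

Three comments relate this to Theorem~5 of \citet{dFSZa}. First, \eqref{eq:orig} is the conclusion of that theorem, and the second value of $\tau$ gives the accompanying claim that the eventual rate does not depend on the size of the lattice. Second, the two arithmetic conditions placed on $\Lat$ there are not needed. Third, the lattice is finite in both papers, so every run is finite. A bound beyond an unspecified time, or with constants depending arbitrarily on $\Lat$, could therefore hold for trivial reasons. Inequality \eqref{eq:main} is stronger: it covers the whole run, with the same $A$ and $\tau_0$ for dyadic grids of every depth. It also makes the bound on the cumulative regret explicit.

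\begin{corollary}\label{cor:cum}
Whenever \eqref{eq:main} holds, $\ \sum_t r(x_t)\le \dfrac{A}{\tau_0}\Big(6\ln\dfrac{|\Lat|}{\alpha}\Big)^{d/4}$.
\end{corollary}

\begin{remark}
Some domains, such as a disc, cannot be covered by simplices with vertices in a finite subset. There one may ask instead that each point of $\Reg_{\ell-1}$ be an affine combination, with $\sum_i|\lambda_i|\le K$, of sampled points within $K\delta_\ell$ of it. The proof of Proposition~\ref{prop:var} then gives a constant $Q$ that also depends on $K$, and nothing else changes.
\end{remark}

\section{Discussion}

The proof shows where each part of the rate comes from. At mesh $\delta$ the confidence intervals have width of order $\beta_t^{1/2}\delta^2$. Quadratic decay turns this into a radius of order $\beta_t^{1/4}\delta$, so halving the mesh costs of order $\beta_t^{d/4}$ samples.

As in the original theorem, the constants depend on the sample path, so the result is not a bound on the expected regret. Such a bound would require control of the tails of the constant in Lemma~\ref{lem:shape}. The moment bounds of \citet{Ota26} may be a useful starting point.

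\section{Proofs}\label{sec:proofs}

\subsection{Approximation results}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Write $x=\sum_{i\ge1}\lambda_iv_i$ as a convex combination of the vertices, and put $v_0=x$ and $\lambda_0=-1$. Then $\sum_{i\ge0}|\lambda_i|=2$, and $\sum_{i\ge0}\lambda_ih(v_i)=0$ for every affine function $h$.

Let $P$ be the cubic Taylor polynomial of $k$ at $0$, so that $|k(u)-P(u)|\le M\|u\|^4$ for some $M$ and all $\|u\|\le1$. Each monomial of $P(v-v')$ is affine in $v$ or in $v'$, so $\sum_{i,j}\lambda_i\lambda_jP(v_i-v_j)=0$. By \eqref{eq:best},
\[ \sigma_T^2(x)\le\mathbb E\Big(\sum_{i\ge0}\lambda_if(v_i)\Big)^2
=\sum_{i,j\ge0}\lambda_i\lambda_j\,(k-P)(v_i-v_j)\le4M\delta^4 . \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Outside any neighbourhood of $x_M$, both $r(x)$ and $\|x-x_M\|$ lie between two positive constants, by compactness and uniqueness of the maximizer. So it is enough to argue near $x_M$, and case $(\dagger)$ is immediate.

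In case $(\ddagger)$, the upper bound in \eqref{eq:growth} follows from differentiability. Inequality \eqref{eq:flat} is Taylor's theorem in a chart of $\partial\D$, where $x_M$ is a critical point of $r$. It remains to prove the lower bound in \eqref{eq:growth}.

Fix $p\in\mathbb Q^d$ and let $\phi_p=k(\cdot-p)$. Write $f=g+\xi\phi_p$ with $\xi=f(p)/k(0)$. The normal variable $\xi$ is uncorrelated with $g$, hence independent of it. The function $G(\theta)=\max_\D(g+\theta\phi_p)$ is convex, so its right derivative is monotone. By Lebesgue's theorem, a monotone function is differentiable almost everywhere. Since $\xi$ has a density and is independent of $G$, it is almost surely such a point of differentiability. Then, for some $c>0$, all small $|s|$ and all $x\in\D$,
\[ cs^2\ \ge\ G(\xi+s)+G(\xi-s)-2G(\xi)\ \ge\ s\big(\phi_p(x)-\phi_p(x_M)\big)-r(x), \]
where we bounded the first maximum from below by its value at $x$ and the second by its value at $x_M$. For $x$ near $x_M$ we may take $s=(\phi_p(x)-\phi_p(x_M))/(2c)$, which gives
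\begin{equation}\label{eq:phi}
\big(\phi_p(x)-\phi_p(x_M)\big)^2\le4c\,r(x).
\end{equation}
Almost surely this holds for every $p\in\mathbb Q^d$, with $c$ and the neighbourhood depending on $p$.

The gradients $\nabla\phi_p(x_M)$, $p\in\mathbb Q^d$, span $\R^d$. Otherwise, by continuity, $e\cdot\nabla k\equiv0$ for some $e\ne0$, so $k(e)=k(0)$ and the Gram matrix of $\{0,e\}$ is singular. Sum \eqref{eq:phi} over $d$ points $p$ whose gradients form a basis. Near $x_M$, the left side of the sum is at least a positive multiple of $\|x-x_M\|^2$, as required.
\end{proof}

\subsection{Finiteness of regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $f$, $\kappa$, $\D$ and $K$.

\medskip\noindent\textbf{Confidence.}
Enclose $\D$ in a cube of side $\diam\D$, and divide it into $\lfloor|\Lat|^{1/d}\rfloor^d$ equal closed cubes. From each cube that meets $\D$ choose one point of $\D$, on $\partial\D$ if possible. This gives a nonrandom set $W$ with $|W|\le|\Lat|$. We claim that, with probability at least $1-\alpha$, in every round
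\begin{equation}\label{eq:conf}
\LCB_\ell\le f\le\UCB_\ell\quad\text{on }\ W\cup\{y_1,\dots,y_\ell,a_\ell,b_\ell\}.
\end{equation}
There are at most $3|\Lat|$ points in this set. They, and the sample locations, are determined by the observations of the first $\ell$ rounds. Given those observations, the value of $f$ at each such point $x$ therefore has law $\mathcal N(\mu_{T_\ell}(x),\sigma_{T_\ell}^2(x))$. A standard normal $Z$ satisfies $\Pr(|Z|>s)\le\frac12e^{-s^2/2}$ for $s\ge2$, and $\beta_{T_\ell}\ge2\ln8>4$. As $T_\ell\ge\ell+1$, the probability that \eqref{eq:conf} ever fails is at most
\[ \sum_{\ell\ge1}3|\Lat|\cdot\frac{\alpha}{2|\Lat|(\ell+1)^2}=\frac32\Big(\frac{\pi^2}6-1\Big)\alpha<\alpha . \]
From now on, assume \eqref{eq:conf}, that $f$ is regular, and the conclusion of Lemma~\ref{lem:shape}.

\medskip\noindent\textbf{Shrinking.}
Let $z_0\in W$ be the point chosen from a cube containing $x_M$. It lies on $\partial\D$ if $x_M$ does, so \eqref{eq:flat} and \eqref{eq:K} give $r(z_0)\lesssim|\Lat|^{-2/d}\lesssim\delta_\ell^2$ for every round $\ell$.

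Let $z_\ell$ be whichever of $z_{\ell-1}$ and $y_\ell$ has the larger value of $f$. By induction, $z_\ell\in\Reg_\ell$: both candidates lie in $\Reg_{\ell-1}$, and
\[ \UCB_\ell(z_\ell)\ge f(z_\ell)\ge f(y_\ell)\ge\LCB_\ell(y_\ell). \]
By Proposition~\ref{prop:var}, $\UCB_\ell-\LCB_\ell\le w:=2Q\beta_{T_\ell}^{1/2}\delta_\ell^2$ on $\Reg_{\ell-1}$. Hence, for $x\in\{a_\ell,b_\ell\}$,
\[ f(x)+w\ge\UCB_\ell(x)\ge\LCB_\ell(y_\ell)\ge\LCB_\ell(z_\ell)\ge f(z_\ell)-w\ge f(z_0)-w . \]
Together with \eqref{eq:growth}, this gives $\|x-x_M\|^2\lesssim r(x)\le r(z_0)+2w\lesssim\beta_{T_\ell}^{1/2}\delta_\ell^2$. Every point of $\Reg_\ell$ is within $3\max(\|a_\ell-x_M\|,\|b_\ell-x_M\|)$ of $x_M$, so
\begin{equation}\label{eq:radius}
\|x-x_M\|\lesssim\beta_{T_\ell}^{1/4}\delta_\ell\qquad\text{for all }x\in\Reg_\ell .
\end{equation}

\medskip\noindent\textbf{Counting.}
Suppose $x_t$ is sampled in round $\ell$. Put $\gamma=\beta_t^{1/4}\ge1$ and $\rho_j=\min(1,\gamma\delta_j)\ge\delta_j$. For $1\le j\le\ell$, every point of $\Reg_{j-1}$ is at distance $\lesssim\rho_j$ from $x_M$. This follows from the boundedness of $\D$ and, when $j\ge2$, from \eqref{eq:radius} and $T_{j-1}<t$. Summing \eqref{eq:K} over the rounds gives
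\[ t\le T_\ell\lesssim\sum_{j=1}^{\ell}\Big(\frac{\rho_j}{\delta_j}\Big)^d
=\gamma^d\sum_{j=1}^{\ell}\min\Big(\frac{2^j}{\gamma},1\Big)^d
\le\gamma^d\Big(3+\log_2\frac1{\rho_\ell}\Big). \]
In the last sum, the terms with $2^j\le\gamma$ add up to at most $2$, and there are at most $1+\log_2(1/\rho_\ell)$ other terms. Rearranging gives $\rho_\ell\le8e^{-\tau_0t/\gamma^d}$, with $\tau_0>0$ depending only on $f$, $\kappa$, $\D$ and $K$. Since $x_t$ lies within $K\delta_\ell$ of $\Reg_{\ell-1}$, \eqref{eq:growth} yields
\[ r(x_t)\lesssim\|x_t-x_M\|\lesssim\rho_\ell\le8\exp\big(-\tau_0t/\beta_t^{d/4}\big), \]
which is \eqref{eq:main}.

Finally, $\beta_t=4\ln t+2\ln(|\Lat|/\alpha)$ is at most $\big(4+2\log_2(|\Lat|/\alpha)\big)\ln t$ for $t\ge2$, and at most $8\ln t$ for $t\ge\sqrt{|\Lat|/\alpha}$. This gives \eqref{eq:orig}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cum}]
Since $t\le|\Lat|$, we have $\beta_t\le6\ln(|\Lat|/\alpha)$. Insert this in \eqref{eq:main} and use $\sum_{t\ge1}e^{-ct}\le1/c$ for $c>0$.
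\end{proof}

\end{document}
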